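\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\dive}{div}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{example}{Example}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{The incompressible Euler equations on closed sub-Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study ideal incompressible fluids whose velocity lies in the span of a smooth bracket-generating family of vector fields, on a closed oriented manifold of dimension $d\geq2$. The step is arbitrary and the rank may vary. We prove that the normal geodesic equation of the kinetic energy is locally well posed for momenta of class $H^s$, for every integer $s>d/2+1$, and that it obeys the Beale-Kato-Majda criterion. On surfaces the solutions are global, and Yudovich's theorem holds. The $H^s$ solutions are limits of Riemannian Euler flows, and the smooth ones minimize the action for short times. However, unless the structure is Riemannian, the geodesic with a generic $H^s$ momentum is not twice differentiable as a curve of $H^s$ diffeomorphisms, so that the method of Ebin and Marsden does not apply. For distributions of constant rank we also prove local well-posedness of the Lagrange-d'Alembert equation.
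\end{abstract}

\tableofcontents

\section{Introduction}

This paper develops the Cauchy theory of ideal incompressible fluids whose particles are subject to a nonholonomic constraint. Arnol'd \cite{A} interpreted the motions of an unconstrained fluid as the geodesics of the kinetic energy on the group of volume-preserving diffeomorphisms. Ebin and Marsden \cite{EM} constructed these geodesics, by showing that they solve a smooth ordinary differential equation on the diffeomorphisms of Sobolev class $H^s$. Arguill\`ere and Tr\'elat \cite{AT} constructed the normal geodesic flow of sufficiently regular \emph{strong} right-invariant sub-Riemannian structures on groups of diffeomorphisms. The kinetic energy only defines a \emph{weak} structure. In their conclusion they leave that case open, and they propose to investigate constrained fluids by methods similar to those of \cite{EM}. We show that the geodesic flow of such a fluid exists, locally in time, on every closed sub-Riemannian manifold, and that the Ebin-Marsden mechanism is available in the Riemannian case only.

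\medskip

Let $X_1,\dots,X_r$ be smooth bracket-generating vector fields on a closed, connected, oriented manifold $M$ of dimension $d\geq2$, equipped with a smooth volume form. The geodesic equation is a system for a one-form $m$ and a pressure $p$:
\begin{equation}\label{eq_m}
\partial_tm+\iota_u\d m=-\d\big(p+\tfrac12m(u)\big),\qquad u=\sum_{i=1}^rm(X_i)X_i,\qquad \dive u=0.
\end{equation}
When the $X_i$ form an orthonormal frame, these are the usual Euler equations.

Two difficulties appear in general. The first one is that the pressure is obtained by inverting a sub-Laplacian. For a structure of step $n$ the inverse gains only $2/n$ derivatives, and \eqref{eq_m} seems to lose regularity. The second one is that the flow of $u$ does not in general preserve the distribution. The transport is therefore naturally estimated in isotropic spaces, while the pressure is naturally estimated in anisotropic ones. In particular, the gradient of the velocity is obtained from the vorticity by composing singular integrals of two different homogeneities. Estimating them one after the other in $L^q$ costs a factor $q^2$, and this is too much for the arguments of Beale, Kato and Majda \cite{BKM} and of Yudovich \cite{Y}.

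\medskip

We know of no earlier well-posedness result for \eqref{eq_m} outside the Riemannian case. Geodesic equations for weak sub-Riemannian structures are derived in \cite{GMV}. In \cite{Ar} a geodesic flow is obtained under the assumption that the Hamiltonian has a $\mathcal C^2$ symplectic gradient. Khesin and Lee \cite{KL} introduced the nonholonomic Hodge decomposition, which we use, and studied the transport of densities. The survey \cite{AK} describes the variational and the Lagrange-d'Alembert approaches to constraints in infinite dimension, and \cite{RC} applies the first one to discretized fluids. The closest analytic work is that of Tendani-Soler \cite{TS} on a viscous system on the Heisenberg group, where the horizontal Leray projector commutes with the right-invariant vector fields. We have neither viscosity nor a group structure on $M$. Finally, our energy method is in the spirit of the one used by Tao \cite{Tao} for Euler equations with a modified Biot-Savart law on $\R^d$ and on flat cylinders.

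\medskip

We take as unknown the class of $m$ modulo exact forms, and we prove two estimates for the operator which sends this class to $u$. It is bounded on all the ordinary Sobolev spaces, and
$$
\|\nabla u\|_{L^q}\leq Cq\,\big(\|\d m\|_{L^\infty}+\text{energy}^{1/2}\big),\qquad 2\leq q<\infty .
$$
These are the same estimates as in the elliptic case, and they need no hypothesis on the step, on the rank, or on abnormal curves. They give local well-posedness in $H^s$ for integers $s>d/2+1$, where $d$ is the topological dimension, and the Beale-Kato-Majda criterion (Theorem \ref{thm_wp}). On surfaces they give the theorems of Wolibner \cite{W} and Yudovich (Theorem \ref{thm_2d}). Smooth solutions minimize the action on short intervals (Theorem \ref{thm_min}), and all $H^s$ solutions are limits of Riemannian ones (Theorem \ref{thm_lim}).

One feature of the classical theory is lost. As soon as the $X_i$ fail to span the tangent space at one point, the acceleration of the particles is not of class $H^s$ for a generic $H^s$ momentum (Theorem \ref{thm_rigid}). The corresponding geodesic is a $\mathcal C^1$ curve of $H^s$ diffeomorphisms which is not $\mathcal C^2$.

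\medskip

Section \ref{sec_setting} defines the structure and its geodesic equation. Section \ref{sec_BS} contains the two estimates. Theorems \ref{thm_wp} to \ref{thm_lim} are stated and proved in Section \ref{sec_geod}, and Theorem \ref{thm_rigid} in Section \ref{sec_rigid}. In Section \ref{sec_dal} we prove local well-posedness of the Lagrange-d'Alembert equation, for distributions of constant rank. An existence lemma common to both equations is proved in the appendix.

\section{The sub-Riemannian structure of a constrained fluid}\label{sec_setting}

Throughout the paper, $M$ is a smooth, compact, connected, oriented manifold without boundary, of dimension $d\geq2$, and $\mu$ is a smooth volume form. The smooth vector fields $X_1,\dots,X_r$ are \emph{bracket-generating}: together with their iterated brackets, they span every tangent space. We set
$$
\Delta_x=\mathrm{Span}(X_1(x),\dots,X_r(x)),\qquad G=\sum_{i=1}^rX_i\otimes X_i .
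$$
We view the cometric $G$ both as a bilinear form on $T^*M$ and as a map $T^*M\to TM$. It does not vanish at any point. The letter $s$ denotes an integer such that $s>d/2+1$.

\subsection{Notation and subelliptic estimates}

We fix an auxiliary Riemannian metric $g$ with volume form $\mu$ and Levi-Civita connection $\nabla$. We write $\langle\cdot,\cdot\rangle$ for $L^2$ products, and also for the pairing $\int_M\alpha(u)\,\mu$ of a one-form with a vector field. Lie derivatives are denoted by $L_u$. On functions and forms, $\Lambda^2$ is the identity plus the nonnegative Hodge Laplacian. On any other Euclidean bundle with a metric connection $D$, we set $\Lambda^2=1+D^*D$. The product and the norm of $H^k$ are $(y,z)_k=\langle\Lambda^ky,\Lambda^kz\rangle$ and $\|y\|_k$. We use the smoothing operators $J_\eta=e^{-\eta\Lambda^2}$, $0<\eta\leq1$.

For a function $f$, a one-form $\alpha$ and a map $v:M\to\R^r$, we set
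$$
Xf=(X_if)_i,\qquad \alpha_X=(\alpha(X_i))_i,\qquad v\cdot X=\sum_iv_iX_i,\qquad X^*v=-\dive(v\cdot X).
$$
The sub-Laplacian is $\Lap=X^*X$. By H\"ormander's theorem \cite{H}, it is hypoelliptic, and there exists $\kappa>0$ such that
\begin{equation}\label{subell}
\|f\|_\kappa\leq C(\|Xf\|_0+\|f\|_0),\qquad f\in\mathcal C^\infty(M).
\end{equation}
Since $Xf=0$ forces $f$ to be constant, Rellich's theorem gives the Poincar\'e inequality $\|f\|_0\leq C\|Xf\|_0$ for $f$ of mean zero. Hence $\Lap$ is invertible on smooth functions of mean zero. We extend $\Lap^{-1}$ by $0$ on the constants. The operator
$$
\Pi=I-X\Lap^{-1}X^*
$$
is the orthogonal projector of $L^2(M,\R^r)$ onto $\ker X^*$, and $\Pi X=0$.

\subsection{The Hamiltonian and the Euler equation}

The length of $w\in\Delta_x$ is $|w|_\Delta=\min\{|c| : c\cdot X(x)=w\}$. If $w=G\xi$, the minimum is attained at $c=\xi_X$. Let $\mathcal D^s_\mu(M)$ be the group of volume-preserving diffeomorphisms of class $H^s$. A curve $\varphi(\cdot)$ in this group is \emph{horizontal} if its velocity $u=\dot\varphi\circ\varphi^{-1}$ takes its values in
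$$
\mathcal H=\{v\cdot X\mid v\in H^s(M,\R^r),\ X^*v=0\}.
$$
Its \emph{action} is the time integral of its kinetic energy,
\begin{equation}\label{action}
A(\varphi)=\frac12\int\!\!\int_M|\partial_t\varphi(t,x)|_\Delta^2\,\mu\,\d t .
\end{equation}
This is a weak right-invariant sub-Riemannian structure in the sense of \cite{AT}. Its normal Hamiltonian is obtained by maximizing $\langle\alpha_X,v\rangle-\frac12\|v\|_0^2$ over $\ker X^*$, which leads to the following definition.

\begin{definition}
The \emph{velocity}, the \emph{energy} and the \emph{vorticity} of a one-form $\alpha$ are
$$
u=K\alpha=(\Pi\alpha_X)\cdot X,\qquad h(\alpha)=\tfrac12\|\Pi\alpha_X\|_0^2=\tfrac12\langle\alpha,K\alpha\rangle,\qquad\omega=\d\alpha .
$$
\end{definition}

The operator $K$ is symmetric, it vanishes on exact forms, and its values are divergence-free. We may thus restrict ourselves to co-closed momenta. Let $E^k$ be the space of co-closed one-forms of class $H^k$, and let $P$ be the orthogonal projector onto $E^0$. It commutes with $\Lambda$, and $KP=K$, $\d P=\d$. The Euler-Arnol'd equation of $h$ says that $\partial_t\alpha+L_u\alpha$ is exact. By Cartan's formula it takes the following form.

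\begin{definition}
The \emph{sub-Riemannian Euler equation} is
\begin{equation}\label{euler}
\partial_t\alpha+P\iota_u\d\alpha=0,\qquad u=K\alpha .
\end{equation}
The flow $\varphi(\cdot)$ of $u$ is called the \emph{normal geodesic} with initial momentum $\alpha(0)$.
\end{definition}

To recover \eqref{eq_m}, set
\begin{equation}\label{def_m}
m=\alpha-\d f,\qquad f=\Lap^{-1}X^*\alpha_X .
\end{equation}
Then $m_X=\Pi\alpha_X$, $u=Gm$, $\d m=\omega$ and $\alpha=Pm$. So \eqref{euler} and \eqref{eq_m} are equivalent for smooth solutions, and the dynamics does not depend on $g$.

\begin{example}
Let $M$ be a compact quotient of the Heisenberg group, with its Haar volume, and let $Z=[X_1,X_2]$. With $v_i=m(X_i)$, $b=m(Z)$ and $D_t=\partial_t+v_1X_1+v_2X_2$, the system \eqref{eq_m} reads
\begin{equation}\label{heis}
\begin{gathered}
D_tv_1+bv_2=-X_1p,\qquad D_tv_2-bv_1=-X_2p,\\
D_tb=-Zp,\qquad X_1v_1+X_2v_2=0 .
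\end{gathered}
\end{equation}
If $(v,b)\in H^s$, then $\Lap p\in H^{s-1}$, and $\Lap^{-1}$ gains only one derivative. The direct estimate of the forces $X_ip$ and $Zp$ therefore falls short of $H^s$.
\end{example}

\begin{example}\label{ex_grushin}
On the two-dimensional torus, take $\mu=\d x\wedge\d y$, $X_1=\partial_x$ and $X_2=(\sin x)^n\partial_y$ with $n\geq1$. Write $\omega=\zeta\mu$ and, locally, $u=(-\partial_y\psi,\partial_x\psi)$. Then $\zeta$ is transported by $u$, and
$$
\zeta=\partial_x\big((\sin x)^{-2n}\partial_x\psi\big)+\partial_y^2\psi .
$$
The fluid is free to cross the circles on which this operator is singular.
\end{example}

\section{The sub-Riemannian Biot-Savart law}\label{sec_BS}

\subsection{Sobolev estimates}

Although $\Lap^{-1}$ loses derivatives with respect to the elliptic case, $\Pi$ does not. The proof is a commutator argument of the type introduced by Kohn and Nirenberg \cite{KN}.

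\begin{proposition}\label{prop_Hs}
The operators $\Lap^{-1}$, $X\Lap^{-1}$, $\Lap^{-1}X^*$, $\Pi$ and $K$ are bounded on $H^\sigma$ for every $\sigma\in\R$. If $Y_1,\dots,Y_n$ are smooth vector fields, the bounds are uniform over the families $X^\varepsilon=(X_1,\dots,X_r,\varepsilon Y_1,\dots,\varepsilon Y_n)$, $0\leq\varepsilon\leq1$.
\end{proposition}

\begin{proof}
The list is stable under adjoints, so we may assume that $\sigma\geq0$. Let $f,a,b$ be smooth, with $f$ of mean zero and $\Lap f=X^*a+b$. It suffices to prove that
\begin{equation}\label{est_f}
\|f\|_\sigma+\|Xf\|_\sigma\leq C(\|a\|_\sigma+\|b\|_\sigma).
\end{equation}
Set $w=a-Xf$, so that $X^*w=-b$. Then
$$
\Lambda^\sigma w=\Lambda^\sigma a-X\Lambda^\sigma f-[\Lambda^\sigma,X]f,\qquad X^*\Lambda^\sigma w=-\Lambda^\sigma b+[X^*,\Lambda^\sigma]w,
$$
and both commutators have order $\sigma$. Pairing the first identity with $\Lambda^\sigma w$ and using the second one, we get
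$$
\|w\|_\sigma^2\leq\|a\|_\sigma\|w\|_\sigma+\|f\|_\sigma\|b\|_\sigma+C\|f\|_\sigma\|w\|_\sigma .
$$
Together with \eqref{subell}, applied to $\Lambda^\sigma f$, this gives
$$
\|f\|_{\sigma+\kappa}+\|Xf\|_\sigma\leq C(\|a\|_\sigma+\|b\|_\sigma+\|f\|_\sigma).
$$
By interpolation, the last term may be replaced with $\|f\|_0$. Finally, the identity $\|Xf\|_0^2=\langle a,Xf\rangle+\langle b,f\rangle$ and the Poincar\'e inequality give $\|f\|_0\leq C(\|a\|_0+\|b\|_0)$. This proves \eqref{est_f}.

For $X^\varepsilon$ the commutators are uniformly bounded. Since $|Xf|\leq|X^\varepsilon f|$, the constants in \eqref{subell} and in the Poincar\'e inequality are uniform too.
\end{proof}

\begin{lemma}\label{lem_harm}
We have $\|\alpha\|_1\leq C(\|\d\alpha\|_0+h(\alpha)^{1/2})$ for every $\alpha\in E^1$.
\end{lemma}

\begin{proof}
By Hodge theory, $\alpha$ is the sum of a harmonic form and of a form whose $H^1$ norm is at most $C\|\d\alpha\|_0$. It thus suffices to show that $h$ is positive definite on the finite-dimensional space of harmonic forms. If $\alpha$ is harmonic and $h(\alpha)=0$, then the smooth form $m$ of \eqref{def_m} is closed and annihilates every $X_i$. A closed form which annihilates two vector fields annihilates their bracket, so $m=0$. Then $\alpha$ is exact and harmonic, hence zero.
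\end{proof}

\subsection{Bounded vorticity}

Let $\rho(x,y)$ be the sub-Riemannian distance on $M$, and let $V(x,R)$ be the volume of the ball of center $x$ and radius $R$. We use two published results. By \cite{NSW}, there exists $Q\geq d$ such that
\begin{equation}\label{doubling}
C^{-1}\lambda^dV(x,R)\leq V(x,\lambda R)\leq C\lambda^QV(x,R),\qquad \lambda\geq1,\quad\lambda R\leq1 .
\end{equation}
By \cite{JSC}, if $\mathcal X^j$ is a product of $j$ of the fields $X_i$, each acting on $x$ or on $y$, then the kernel $W_t$ of $e^{-t\Lap}$ satisfies
\begin{equation}\label{heat}
|\mathcal X^jW_t(x,y)|\leq \frac{C_j}{t^{j/2}\,V(x,\sqrt t)}\,e^{-c\rho(x,y)^2/t},\qquad0<t\leq1 .
\end{equation}
We recall a classical consequence.

\begin{lemma}\label{lem_CZ}
The norm of $\Pi$ on $L^q$ is at most $Cq$, for $2\leq q<\infty$. If $q_0>Q$, then $X\Lap^{-1}$ and $\Lap^{-1}X^*$ are bounded from $L^{q_0}$ to $L^\infty$.
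\end{lemma}

\begin{proof}
The kernel of $\Lap^{-1}$ is $\Gamma=\int_0^\infty(W_t-\mu(M)^{-1})\,\d t$, and the contribution of $t\geq1$ is smooth. Splitting the remaining integral at $t=\rho(x,y)^2$, and using \eqref{doubling}, \eqref{heat} and $d\geq2$, we get
$$
|\mathcal X^j\Gamma(x,y)|\leq C_j\,\frac{\rho(x,y)^{2-j}}{V(x,\rho(x,y))},\qquad j\geq1 .
$$
The cases $j=2,3$ say that $I-\Pi$, which is bounded on $L^2$, is a Calder\'on-Zygmund operator on the space of homogeneous type $(M,\rho,\mu)$. It is therefore of weak type $(1,1)$ (see \cite{CW}), and the bound $Cq$ follows by interpolation and duality. For $j=1$, a decomposition into dyadic annuli bounds the norm of $\mathcal X^1\Gamma(x,\cdot)$ in the dual of $L^{q_0}$ by
$$
C\sum_{n\geq0}2^{-n}V(x,2^{-n})^{-1/q_0}\leq C\sum_{n\geq0}2^{-n(1-Q/q_0)}<\infty .
$$
This gives the second claim.
\end{proof}

The next proposition is the main estimate of the paper. Its proof expresses all the derivatives of the velocity, horizontal or not, through a single application of $\Pi$ to the vorticity, up to lower-order terms.

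\begin{proposition}\label{prop_Lq}
There exists $C>0$ such that, for every $\alpha\in E^1$ with bounded vorticity $\omega$ and every $q\in[2,\infty)$,
\begin{equation}\label{est_Lq}
\|K\alpha\|_{W^{1,q}}\leq Cq\,\big(\|\omega\|_{L^\infty}+h(\alpha)^{1/2}\big).
\end{equation}
Moreover, for every $\alpha\in E^s$,
\begin{equation}\label{est_log}
\|K\alpha\|_{\mathcal C^1}\leq C\big(1+\|\omega\|_{L^\infty}+h(\alpha)^{1/2}\big)\log(3+\|\alpha\|_s).
\end{equation}
\end{proposition}

\begin{proof}
The operators $J_\eta$ preserve $E^1$, commute with $\d$ and are uniformly bounded on $L^\infty$. So we may assume that $\alpha$ is smooth. Let $m$ be given by \eqref{def_m}, and let $v=m_X$. For a smooth vector field $Y$, the formula for $\d m(Y,X_i)$ reads
\begin{equation}\label{cartan}
Yv=X\big(m(Y)\big)+F,\qquad F_i=\omega(Y,X_i)+m([Y,X_i]).
\end{equation}
Hence $\Pi Yv=\Pi F$. Since $X^*v=0$, we also have $X^*Yv=[X^*,Y]v$, and $[X^*,Y]$ is a differential operator of order one. Therefore
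\begin{equation}\label{key}
Yv=\Pi F+X\Lap^{-1}[X^*,Y]v .
\end{equation}
Applying $\Lap^{-1}X^*$ to \eqref{cartan}, and denoting averages by a bar, we also get
\begin{equation}\label{key2}
m(Y)=\overline{m(Y)}+\Lap^{-1}X^*(Yv-F).
\end{equation}

Set $B_q=\|v\|_{W^{1,q}}+\|m\|_{L^q}$, fix $q_0>Q$, and let $Y$ run through a finite family spanning $TM$. By Lemma \ref{lem_CZ} and \eqref{key2},
$$
\|m\|_{L^\infty}\leq C(\|\omega\|_{L^\infty}+B_{q_0}),
$$
and the same bound then holds for $\|F\|_{L^\infty}$ and $\|v\|_{L^\infty}$. By Lemma \ref{lem_CZ} and \eqref{key},
\begin{equation}\label{Bq}
B_q\leq Cq\,(\|\omega\|_{L^\infty}+B_{q_0}),\qquad2\leq q<\infty .
\end{equation}
H\"older's inequality and \eqref{Bq} with $q=2q_0$ give, for some $\theta\in(0,1)$,
$$
B_{q_0}\leq CB_2^\theta B_{2q_0}^{1-\theta}\leq CB_2^\theta(\|\omega\|_{L^\infty}+B_{q_0})^{1-\theta},
$$
so that $B_{q_0}\leq C(B_2+\|\omega\|_{L^\infty})$. Proposition \ref{prop_Hs} with $\sigma=1$ gives $B_2\leq C\|\alpha\|_1$. Now \eqref{est_Lq} follows from \eqref{Bq} and Lemma \ref{lem_harm}.

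Fix $\gamma\in(0,1)$ such that $H^s\subset\mathcal C^{1,\gamma}$, and let $u=K\alpha$. Averaging over Riemannian balls of radius $R\leq1$ gives
$$
\|u\|_{\mathcal C^1}\leq CR^{-d/q}\|u\|_{W^{1,q}}+CR^\gamma\|u\|_s .
$$
We take $R=e^{-q}$ and $q=2\gamma^{-1}\log(3+\|\alpha\|_s)$. Since $\|u\|_s\leq C\|\alpha\|_s$, we obtain \eqref{est_log}.
\end{proof}

\section{Geodesics on $\mathcal D^s_\mu(M)$}\label{sec_geod}

We keep the assumptions of Section \ref{sec_setting}. We first state four theorems, and then prove them.

\subsection{Existence and continuation}

\begin{theorem}\label{thm_wp}
Let $s>d/2+1$ be an integer and let $\alpha_0\in E^s$. Then \eqref{euler} has a unique maximal solution $\alpha\in\mathcal C(I;E^s)\cap\mathcal C^1(I;E^{s-1})$ such that $\alpha(0)=\alpha_0$, defined on an open interval $I$. It has the following properties.
\begin{enumerate}
\item For every compact interval $I'\subset I$, the solutions with data near $\alpha_0$ in $E^s$ exist on $I'$, and depend continuously on the data in $\mathcal C(I';E^s)$. If $\alpha_0\in E^k$ for an integer $k\geq s$, then $\alpha\in\mathcal C(I;E^k)$. If $\alpha_0$ is smooth, so is $\alpha$.
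\item The flow $\varphi(\cdot)$ of $u=K\alpha$ is a horizontal $\mathcal C^1$ curve in $\mathcal D^s_\mu(M)$. Moreover $h(\alpha(t))=h(\alpha_0)$ and $\varphi(t)^*\omega(t)=\omega(0)$.
\item If $T=\sup I$ is finite, then $\int_0^T\|\omega(t)\|_{L^\infty}\,\d t=+\infty$. The same holds for negative times.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\Delta$ has constant rank, every divergence-free section $u_0$ of $\Delta$ of class $H^s$ is an initial velocity. Indeed, we can write $u_0=Gm_0$ with $m_0\in H^s$ and take $\alpha_0=Pm_0$. As in finite dimension, $m_0$ is only determined up to a section of the annihilator of $\Delta$, which is the function $b$ in \eqref{heis}.
\end{remark}

\begin{theorem}\label{thm_2d}
We assume that $d=2$. Then the solutions of Theorem \ref{thm_wp} are defined on $\R$. Moreover, for every $\alpha_0\in E^1$ with $\d\alpha_0\in L^\infty$, there is a unique solution of \eqref{euler} with $\alpha(0)=\alpha_0$ in the class
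$$
\alpha\in\mathrm{Lip}(\R;E^0)\cap L^\infty(\R;E^1),\qquad\d\alpha\in L^\infty(\R\times M).
$$
\end{theorem}

The theorem covers Example \ref{ex_grushin}. It requires no regularity of the set on which the rank of $\Delta$ drops.

\subsection{Minimality and Riemannian approximation}

Let $\varphi(\cdot)$ be a normal geodesic. A \emph{competitor} on $[t_0,t_1]$ is a measurable map $\psi:[t_0,t_1]\times M\to M$ with two properties. First, $\psi(t,\cdot)$ preserves $\mu$ for every $t$. Second, for almost every $x$, the curve $\psi(\cdot,x)$ is absolutely continuous, is tangent to $\Delta$, and joins $\varphi(t_0,x)$ to $\varphi(t_1,x)$. Its action is given by \eqref{action}. Horizontal curves in $\mathcal D^s_\mu(M)$ with the same end-points as $\varphi$ are competitors.

\begin{theorem}\label{thm_min}
We assume that $\alpha_0$ is smooth, and that $[0,T]\subset I$. There exists $\tau>0$ such that, on every interval $[t_0,t_1]\subset[0,T]$ of length at most $\tau$, every competitor satisfies $A(\psi)\geq A(\varphi)$. Equality holds only if $\psi(\cdot,x)=\varphi(\cdot,x)$ for almost every $x$.
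\end{theorem}

Now let $Y_1,\dots,Y_n$ be smooth vector fields which, together with the $X_i$, span $TM$. For $\varepsilon>0$, the family $X^\varepsilon$ of Proposition \ref{prop_Hs} defines a Riemannian metric $g_\varepsilon$ and an operator $K_\varepsilon$. The corresponding equation \eqref{euler} is the classical Euler equation of $g_\varepsilon$, for flows preserving $\mu$. When $\Delta$ has constant rank, this includes the usual metrics that multiply the lengths in a complement of $\Delta$ by $1/\varepsilon$.

\begin{theorem}\label{thm_lim}
Let $\alpha_0\in E^s$ and $[0,T]\subset I$. For $\varepsilon$ small enough, the solution $\alpha^\varepsilon$ of the Euler equation of $g_\varepsilon$ with initial momentum $\alpha_0$ exists on $[0,T]$, and is bounded in $H^s$ uniformly in $\varepsilon$. With $u^\varepsilon=K_\varepsilon\alpha^\varepsilon$, we have
$$
\sup_{[0,T]}\big(\|\alpha^\varepsilon-\alpha\|_0+\|u^\varepsilon-u\|_0\big)\leq C\varepsilon .
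$$
\end{theorem}

\subsection{Proof of Theorems \ref{thm_wp} and \ref{thm_2d}}

We use two lemmas of a standard kind. The first one is proved in Appendix \ref{app}.

\begin{lemma}\label{lem_abs}
Let $\mathsf Q$ be a projector on the sections of a Euclidean bundle over $M$, bounded on $H^k$ for every $k\in\N$, and let $V^k=\mathsf QH^k$. Let $N$ be a quadratic map, continuous from $V^k$ to $V^{k-1}$ for every integer $k\geq s$. Let $N_\eta$, $0<\eta\leq1$, be quadratic maps, continuous from $V^s$ to every $V^k$. We assume that:
\begin{itemize}
\item[(a)] $|\langle N(y)-N(z),y-z\rangle|\leq C(\|y\|_s+\|z\|_s)\|y-z\|_0^2$ for $y,z\in V^s$;
\item[(b)] $|(N_\eta(y),y)_k|\leq C_k\|y\|_s\|y\|_k^2$ for smooth $y\in V^s$ and integers $k\geq s$, uniformly in $\eta$;
\item[(c)] $N_\eta\to N$ in $L^2$ as $\eta\to0$, uniformly on bounded subsets of $V^{s+1}$.
\end{itemize}
Then $\dot y=N(y)$ has a unique maximal solution in $\mathcal C(I;V^s)\cap\mathcal C^1(I;V^{s-1})$ for every datum in $V^s$. It has the properties listed in point 1 of Theorem \ref{thm_wp}, and $\|y(t)\|_s\to+\infty$ at any finite end-point of $I$.
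\end{lemma}

\begin{lemma}\label{lem_tr}
Let $u$ be a smooth divergence-free vector field, and let $z$ be a smooth section of a Euclidean bundle with a metric connection $D$. For every integer $n\geq1$,
$$
|(D_uz,z)_n|\leq C\Big(\|u\|_{\mathcal C^1}\|z\|_n+\min\big\{\|u\|_{n+1}\|z\|_{L^\infty},\,\|u\|_n\|z\|_{\mathcal C^1}\big\}\Big)\|z\|_n .
$$
\end{lemma}

\begin{proof}
We can write $(y,z)_n=\sum_l\langle A_ly,A_lz\rangle$, with finitely many differential operators $A_l$ of order at most $n$. Since $D_u$ is skew-symmetric, only the commutators $[A_l,D_u]z$ contribute. They are sums of contractions of $\nabla^iu\otimes D^jz$ with $i,j\leq n$ and $i+j\leq n+1$. The terms with $i=0$ or $j=0$ are bounded directly. For the others we use Moser's inequality (see \cite[Chapter 13]{Tay})
$$
\|\nabla^iy\otimes D^jy'\|_0\leq C\big(\|y\|_{L^\infty}\|y'\|_{i+j}+\|y\|_{i+j}\|y'\|_{L^\infty}\big),
$$
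with $(y,y')=(\nabla u,z)$ for the first bound and $(y,y')=(\nabla u,Dz)$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_wp}]
We apply Lemma \ref{lem_abs} with $\mathsf Q=P$,
$$
N(\alpha)=-P\iota_{K\alpha}\d\alpha,\qquad N_\eta(\alpha)=J_\eta N(J_\eta\alpha).
$$
The continuity assumptions and (c) hold by Proposition \ref{prop_Hs}, because $H^{k-1}$ is an algebra for $k\geq s$.

If $u$ is divergence-free and $\beta$ is co-closed, an integration by parts gives
$$
\langle\iota_u\d\beta,\beta\rangle=\int_Mu^j(\nabla_j\beta_l-\nabla_l\beta_j)\beta^l\,\mu=\int_M(\nabla_lu^j)\beta_j\beta^l\,\mu .
$$
Hence, for co-closed forms $\alpha,\alpha'$ with difference $\beta$, and divergence-free fields $u,u'$,
\begin{equation}\label{diff}
|\langle\iota_u\d\alpha-\iota_{u'}\d\alpha',\beta\rangle|\leq\int_M|\nabla u|\,|\beta|^2\mu+C\|\d\alpha'\|_{L^\infty}\|u-u'\|_0\|\beta\|_0 .
\end{equation}
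Since $K$ is bounded on $L^2$, this proves (a).

On co-closed forms we have $(\alpha,\beta)_k=(\alpha,\beta)_{k-1}+(\d\alpha,\d\beta)_{k-1}$. Moreover $\d N(\alpha)=-L_u\omega$. Therefore, for smooth $\alpha$,
$$
(N(\alpha),\alpha)_k=-(\iota_u\omega,\alpha)_{k-1}-(L_u\omega,\omega)_{k-1}.
$$
The difference $L_u\omega-\nabla_u\omega$ is a contraction of $\nabla u\otimes\omega$. Moser's inequality, Lemma \ref{lem_tr} with $n=k-1$, and the bound $\|u\|_k\leq C\|\alpha\|_k$ of Proposition \ref{prop_Hs} give
\begin{equation}\label{tame}
|(N(\alpha),\alpha)_k|\leq C_k\big(\|u\|_{\mathcal C^1}+\|\omega\|_{L^\infty}\big)\|\alpha\|_k^2 .
\end{equation}
Applied to $J_\eta\alpha$, this proves (b). We have obtained existence, uniqueness and point 1.

We have $u\in\mathcal C(I;H^s)$, and $u(t)\in\mathcal H$ by Proposition \ref{prop_Hs}. The flow of such a field is a continuous curve of $H^s$ diffeomorphisms (see \cite{BV}). It is then $\mathcal C^1$, since $\dot\varphi=u\circ\varphi$, and it preserves $\mu$. The energy is conserved because
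$$
\frac{\d}{\d t}h(\alpha)=\langle\partial_t\alpha,u\rangle=-\int_M\omega(u,u)\,\mu=0 .
$$
For smooth solutions, $\partial_t\omega+L_u\omega=0$ gives $\varphi(t)^*\omega(t)=\omega(0)$. This identity extends to all solutions by point 1, since the flows converge in $\mathcal C^1$ and the vorticities converge uniformly.

Finally, \eqref{tame} gives, for $t\geq0$,
\begin{equation}\label{gronwall}
\|\alpha(t)\|_s\leq\|\alpha_0\|_s\exp\Big(C\int_0^t\big(\|u\|_{\mathcal C^1}+\|\omega\|_{L^\infty}\big)\,\d t'\Big),
\end{equation}
first for smooth solutions and then for all of them by point 1. By \eqref{est_log}, the function $\ell=\log(3+\|\alpha\|_s)$ satisfies
$$
\ell(t)\leq\ell(0)+C\int_0^t\big(1+h(\alpha_0)^{1/2}+\|\omega\|_{L^\infty}\big)\,\ell\,\d t' .
$$
If $T$ and $\int_0^T\|\omega\|_{L^\infty}\,\d t$ were both finite, $\ell$ would be bounded on $[0,T)$, in contradiction with Lemma \ref{lem_abs}. Negative times follow from the symmetry $\alpha(t)\mapsto-\alpha(-t)$.
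\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_2d}]
Write $\omega=\zeta\mu$. By point 2 of Theorem \ref{thm_wp}, we have $\zeta(t)\circ\varphi(t)=\zeta(0)$. So $\|\omega(t)\|_{L^\infty}$ is constant, and $I=\R$ by point 3.

Now let $\alpha_0\in E^1$ have bounded vorticity, and let $\alpha^\eta$ be the global smooth solution with datum $J_\eta\alpha_0$. Its energy and its vorticity are bounded uniformly in $\eta$ and $t$. By Lemma \ref{lem_harm} and \eqref{euler}, $\alpha^\eta$ is bounded in $L^\infty(\R;E^1)$ and $\partial_t\alpha^\eta$ is bounded in $L^\infty(\R;E^0)$. Along a subsequence, $\alpha^\eta$ and $K\alpha^\eta$ converge in $L^2$, locally uniformly in time, and $\d\alpha^\eta$ converges weakly-$*$ in $L^\infty$. The limit solves \eqref{euler} in the required class.

For uniqueness we use Yudovich's argument \cite{Y}. Let $\alpha,\alpha'$ be two solutions in this class with the same datum, and set $\beta=\alpha-\alpha'$ and $y=\|\beta\|_0^2$. By ellipticity of the Hodge system, $\beta$ is bounded in $W^{1,4}\subset L^\infty$. By \eqref{est_Lq} the velocities are bounded in $W^{1,4}$, so that \eqref{diff} is valid. With H\"older's inequality and \eqref{est_Lq}, it gives
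$$
|\dot y|\leq2\|\nabla u\|_{L^q}\|\beta\|_{L^\infty}^{2/q}\,y^{1-1/q}+Cy\leq Cq\,y^{1-1/q},
$$
where $C$ does not depend on $q\geq2$ or on $t$. Thus $y(t)\leq(C|t|)^q$. Letting $q\to\infty$, we get $y(t)=0$ for $|t|<1/C$, and we iterate.
\end{proof}

\subsection{Proof of Theorems \ref{thm_min} and \ref{thm_lim}}

\begin{proof}[Proof of Theorem \ref{thm_min}]
Following Brenier \cite{Br}, we use the pressure to decouple the particles. We then treat each particle by the classical Hamilton-Jacobi calibration.

The form $m$ and the pressure $p$ of \eqref{eq_m} are smooth on $[0,T]\times M$. In coordinates, \eqref{eq_m} reads
$$
\partial_tm_l+u^j\partial_jm_l=-\tfrac12(\partial_lG^{ij})m_im_j-\partial_lp,\qquad u^j=G^{ij}m_i .
$$
Fix $x\in M$ and set $\gamma_0(t)=\varphi(t,x)$. These equations say that $t\mapsto m(t,\gamma_0(t))$ is a trajectory of the Hamiltonian $H=\frac12G(\xi,\xi)+p$ on $T^*M$.

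Choose a smooth function $S_0$ on $M$ whose differential at $\gamma_0(t_0)$ is $m(t_0,\gamma_0(t_0))$, with $\mathcal C^2$ norm bounded independently of $x$ and $t_0$. Move the graph of $\d S_0$ by the flow of $H$ from $t_0$ to $t$, and project it to $M$. The resulting map of $M$ is within $C(t-t_0)$ of the identity in $\mathcal C^1$. It is thus a diffeomorphism for $t-t_0\leq\tau$, with $\tau$ independent of $x$ and $t_0$. The method of characteristics then gives a smooth function $S$ on $[t_0,t_1]\times M$ such that
$$
\partial_tS+\tfrac12|XS|^2+p=0,\qquad\d S(t,\gamma_0(t))=m(t,\gamma_0(t)).
$$

Let $\gamma$ be a curve of finite action with the same end-points as $\gamma_0$. Write $\dot\gamma=c\cdot X(\gamma)$ with $|c|=|\dot\gamma|_\Delta$. Differentiating $S(t,\gamma(t))$, we find
$$
\int_{t_0}^{t_1}\Big(\tfrac12|\dot\gamma|_\Delta^2-p(t,\gamma)\Big)\d t=\Big[S(t,\gamma_0(t))\Big]_{t_0}^{t_1}+\frac12\int_{t_0}^{t_1}|c-XS(t,\gamma)|^2\,\d t .
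$$
The last integral vanishes for $\gamma=\gamma_0$. Conversely, if it vanishes, then $\dot\gamma=G\,\d S(t,\gamma)$, and so $\gamma=\gamma_0$. Thus $\gamma_0$ is the unique minimizer of the left-hand side.

If $A(\psi)$ is finite, we take $\gamma=\psi(\cdot,x)$ and integrate over $x$. The pressure terms of $\psi$ and $\varphi$ are equal, because both maps preserve $\mu$ at each time. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lim}]
Let $\alpha\in E^1$, let $m$ be given by \eqref{def_m}, and let $v=m_X$. We have $K_\varepsilon\alpha=K_\varepsilon m$ and $m_{X^\varepsilon}=(v,0)+(0,\varepsilon m_Y)$. The first term lies in the kernel of $(X^\varepsilon)^*$, so it is fixed by the projector of $X^\varepsilon$. Hence
\begin{equation}\label{Keps}
\|K_\varepsilon\alpha-K\alpha\|_0\leq C\varepsilon\|m\|_0\leq C\varepsilon\|\alpha\|_1 .
\end{equation}

Fix a real number $\sigma\in(d/2+1,s)$, and set $\beta=\alpha^\varepsilon-\alpha$. Let $T_\varepsilon$ be the supremum of the $t\leq T$ such that $\alpha^\varepsilon$ exists and $\|\beta\|_\sigma\leq1$ on $[0,t]$. The constant in \eqref{gronwall} depends on $K$ only through its norm on $H^s$, and $K_\varepsilon$ is uniformly bounded on $H^s$ and $H^\sigma$. So $\|\alpha^\varepsilon\|_s\leq C$ on $[0,T_\varepsilon)$, and $\alpha^\varepsilon$ extends beyond $T_\varepsilon$.

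By \eqref{Keps}, we have $\|u^\varepsilon-u\|_0\leq C(\|\beta\|_0+\varepsilon)$. Then \eqref{diff} and Gronwall's lemma give $\|\beta\|_0\leq C\varepsilon$ on $[0,T_\varepsilon]$. By interpolation, $\|\beta\|_\sigma\leq C\varepsilon^{1-\sigma/s}$. For small $\varepsilon$ this is less than $1/2$, and therefore $T_\varepsilon=T$.
\end{proof}

\section{Time regularity characterizes Riemannian structures}\label{sec_rigid}

For the solutions of Theorem \ref{thm_wp}, the velocity is $\mathcal C^1$ on $I\times M$, so each particle follows a $\mathcal C^2$ curve. The covariant acceleration of the particles is the vector field $\partial_tu+\nabla_uu=a(\alpha)$, where
$$
a(\alpha)=\nabla_{K\alpha}K\alpha-K\iota_{K\alpha}\d\alpha .
$$
The quadratic map $a$ is continuous from $E^s$ to $H^{s-1}$. The method of \cite{EM} rests on a cancellation between its two terms, which makes their difference of class $H^s$.

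\begin{theorem}\label{thm_rigid}
Let $s>d/2+1$ be an integer. If $\Delta_x=T_xM$ for every $x$, then $a(\alpha)\in H^s$ for every $\alpha\in E^s$. Otherwise, $a(\alpha_0)\notin H^s$ for every $\alpha_0$ in a dense $G_\delta$ subset of $E^s$. For such an $\alpha_0$, the normal geodesic $\varphi:I\to\mathcal D^s_\mu(M)$ is not twice differentiable at $t=0$.
\end{theorem}

In the second case, these geodesics cannot be the projections of the integral curves of a $\mathcal C^1$ vector field on a smooth Banach bundle over $\mathcal D^s_\mu(M)$, since such curves are $\mathcal C^2$.

We first show that smooth incompressible velocities take all horizontal values.

\begin{lemma}\label{lem_eval}
For every $x\in M$, we have $\{(K\beta)(x)\mid\beta\text{ smooth}\}=\Delta_x$.
\end{lemma}

\begin{proof}
The left-hand side is a subspace of $\Delta_x$. Let $\theta\in T_x^*M$ annihilate it. We must show that $G\theta=0$. By Proposition \ref{prop_Hs} our operators act on distributions, and by symmetry $K(\theta\otimes\delta_x)=0$. This means that
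$$
G\,\d f=(G\theta)\,\delta_x,\qquad\text{where }f=\Lap^{-1}X^*(\theta_X\delta_x).
$$
On $M\setminus\{x\}$ the distribution $f$ is smooth by hypoellipticity, and $|Xf|^2=\d f(G\,\d f)=0$. This set is connected, so $f$ is constant on it. After subtracting a constant, we have in a chart $f=F(\partial)\delta_x$ for some polynomial $F$.

Suppose that $F\neq0$, and let $F_n$ be its homogeneous part of top degree $n$. The terms of order $n+1$ in $G\,\d f$ have the symbol $F_n(\xi)\,G_x\xi$, which is not identically zero since $G_x\neq0$. But $(G\theta)\delta_x$ has order zero. Hence $F=0$ and $G\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rigid}]
If $G$ is invertible, let $\nabla'$ be the Levi-Civita connection of $G^{-1}$. Then $a=(\nabla_uu-\nabla'_uu)-G\,\d p$, with $\Lap p=\dive\nabla'_uu$. The first term contains no derivative of $u$. Since $\dive u=0$, the function $\dive\nabla'_uu$ contains only derivatives of order at most one, and belongs to $H^{s-1}$. As $\Lap$ is elliptic, we get $a\in H^s$. This is the classical computation of \cite{EM}.

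If $\varphi$ is twice differentiable at $0$, its second derivative in the exponential chart is an $H^s$ vector field, equal at each point to $a(\alpha_0)$. This proves the last assertion.

The sets $\{\alpha\in E^s:\|a(\alpha)\|_s\leq n\}$, $n\in\N$, are closed. By Baire's theorem, it remains to prove that $\Delta=TM$ if one of them has an interior point. Under this assumption, taking second differences at that point shows that the polar form of $a$ is bounded from $E^s\times E^s$ to $H^s$. Since $a(\alpha)=a(P\alpha)$, it is bounded on all one-forms of class $H^s$. We proceed in four steps.

\paragraph{Step 1: A bounded commutator.}
Let $\beta$ be a smooth one-form, let $w=K\beta$, and set $T_w=L_wK-KL_w$. With $u=K\alpha$, we have $K\iota_w\d\alpha=KL_w\alpha$ and $\nabla_wu=L_wu+\nabla_uw$. Hence
$$
a(\alpha+\beta)-a(\alpha)-a(\beta)=T_w\alpha+2\nabla_uw-K\iota_u\d\beta ,
$$
and $T_w$ is bounded on $H^s$. Since $w$ is divergence-free,
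$$
\langle\alpha',T_w\alpha\rangle=-\langle L_w\alpha',K\alpha\rangle-\langle L_w\alpha,K\alpha'\rangle ,
$$
so $T_w$ is symmetric. By duality and interpolation it is bounded on $L^2$.

Let $\psi_t$ be the flow of $w$. For smooth $\alpha$, the derivative of $2h(\psi_t^*\alpha)$ is $-\langle\psi_t^*\alpha,T_w\psi_t^*\alpha\rangle$. Therefore
\begin{equation}\label{lip}
|h(\psi_t^*\alpha)-h(\alpha)|\leq C|t|\,\|\alpha\|_0^2,\qquad|t|\leq1 .
\end{equation}
This remains true for complex-valued forms, with $h(\alpha)=\frac12\|\Pi\alpha_X\|_0^2$.

\paragraph{Step 2: High frequencies.}
Let $\Sigma=\{\xi\in T^*M: G(\xi,\xi)=0\}$ be the annihilator of $\Delta$. For covectors $\xi\notin\Sigma$ and $\theta$ at the same point, set
$$
\mathcal K(\xi,\theta)=G(\theta,\theta)-\frac{G(\xi,\theta)^2}{G(\xi,\xi)} .
$$
Let $\theta$ be a smooth real one-form, and let $\phi,\chi$ be smooth real functions with $X\phi\neq0$ on the support of $\chi$. We claim that
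\begin{equation}\label{symbol}
\lim_{\lambda\to\infty}2h(e^{i\lambda\phi}\chi\theta)=\int_M\chi^2\,\mathcal K(\d\phi,\theta)\,\mu .
\end{equation}
Write $\chi\theta_X=b+c\,X\phi$, with $b$ pointwise orthogonal to $X\phi$. Then $|b|^2=\chi^2\mathcal K(\d\phi,\theta)$. On the one hand,
$$
e^{i\lambda\phi}c\,X\phi=X\big((i\lambda)^{-1}e^{i\lambda\phi}c\big)+O(\lambda^{-1}),
$$
so the image of this term under $\Pi$ tends to $0$ in $L^2$. On the other hand, $X^*(e^{i\lambda\phi}b)=e^{i\lambda\phi}X^*b$ tends to $0$ weakly in $L^2$, hence strongly in $H^{-\kappa}$. By \eqref{subell}, $X\Lap^{-1}$ is bounded from $H^{-\kappa}$ to $L^2$, so $(I-\Pi)(e^{i\lambda\phi}b)\to0$ in $L^2$. This proves \eqref{symbol}.

We apply \eqref{symbol} to both terms of \eqref{lip}, and let $\chi^2\mu$ converge to a Dirac mass. Since $\psi_t$ preserves $\mu$, we obtain
\begin{equation}\label{lipsym}
|\mathcal K(\psi_t^*\xi,\psi_t^*\theta)-\mathcal K(\xi,\theta)|\leq C|t|\,|\theta|^2\qquad\text{whenever }\xi,\ \psi_t^*\xi\notin\Sigma .
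\end{equation}

\paragraph{Step 3: The flow preserves $\Delta$.}
Let $\xi_0\in\Sigma$ lie over $x_0$. Choose a one-form $\theta$ such that $G(\theta,\theta)=1$ near $x_0$. Since $G$ vanishes nowhere, we can do so with $|\theta(x_0)|$ bounded independently of $x_0$. The covectors $\xi_n=\xi_0+\theta(x_0)/n$ lie outside $\Sigma$, converge to $\xi_0$, and satisfy $\mathcal K(\xi_n,\theta)=0$.

The points at which $\dim\Delta_x\geq2$ are dense. Indeed, otherwise all the $X_i$, and so all their brackets, would be multiples of one vector field on some open set. Near $x_0$, the equation $G(\xi,\theta)=0$ defines a hyperplane bundle which contains $\xi_0$. Over a point where $\dim\Delta_x\geq2$, the fiber of $\Sigma$ is a proper subspace of this hyperplane. Hence there are $\xi_n'\notin\Sigma$ converging to $\xi_0$ such that $G(\xi_n',\theta)=0$, that is, $\mathcal K(\xi_n',\theta)=1$.

Suppose that $\psi_t^*\xi_0\notin\Sigma$. Then $\xi\mapsto\mathcal K(\psi_t^*\xi,\psi_t^*\theta)$ is continuous at $\xi_0$, and \eqref{lipsym} along our two sequences gives $1\leq2C|t|\,|\theta(x_0)|^2$. Therefore $\psi_t^*\Sigma\subset\Sigma$ for all small $|t|$. By the group property, $\psi_t^*\Sigma=\Sigma$ for every $t$. Equivalently, $\d\psi_t(\Delta_x)=\Delta_{\psi_t(x)}$ for all $t$ and $x$.

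\paragraph{Step 4: End of the proof.}
We conclude as in the orbit theorem \cite{Su}. Fix $x\in M$, and let $n=\dim\Delta_x$. By Lemma \ref{lem_eval}, there are smooth fields $w_j=K\beta_j$, $1\leq j\leq n$, whose values at $x$ form a basis of $\Delta_x$. Let $\psi^j_t$ be their flows. Near $0$, the map
$$
(t_1,\dots,t_n)\longmapsto\psi^1_{t_1}\circ\dots\circ\psi^n_{t_n}(x)
$$
parametrizes a submanifold of dimension $n$. By Step 3, its tangent spaces are contained in $\Delta$, and $\Delta$ has dimension $n$ along it. So all the $X_i$ are tangent to this submanifold, and so are their brackets. Hence $n=d$.
\end{proof}

\section{The Lagrange-d'Alembert equation}\label{sec_dal}

In mechanics, a constraint is often enforced by a reaction force which does no virtual work. The resulting motion is in general not a geodesic (see \cite{AK}). In this section the Riemannian metric $g$ is part of the data, $\mu$ is its volume form, and $\Delta$ is a smooth bracket-generating subbundle of $TM$. The equation of the fluid is then
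\begin{equation}\label{dal}
\partial_tu+\nabla_uu+\nabla p\in\Delta^\perp,\qquad u\in\Delta,\qquad\dive u=0 .
\end{equation}
The vorticity is in general no longer transported, so a different estimate is needed. Let $V^k$ be the space of divergence-free sections of $\Delta$ of class $H^k$.

\begin{theorem}\label{thm_dal}
Let $s>d/2+1$ be an integer and let $u_0\in V^s$. Then \eqref{dal} has a unique maximal solution $u\in\mathcal C(I;V^s)\cap\mathcal C^1(I;V^{s-1})$ with $u(0)=u_0$. Continuous dependence and persistence of regularity hold as in point 1 of Theorem \ref{thm_wp}, and $\|u(t)\|_0$ is constant.
\end{theorem}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $\Delta$, and let $D=\pi\nabla$, which is a metric connection on $\Delta$. Using local orthonormal frames and a partition of unity $\sum\chi_j^2=1$, we choose sections $X_i$ of $\Delta$ such that $\pi w=\sum_ig(w,X_i)X_i$ for every $w$. They generate all the sections of $\Delta$, so they are bracket-generating. The orthogonal projector of the sections of $\Delta$ onto $V^0$ is
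$$
\mathsf Qw=K\big(g(w,\cdot)\big)=w+G\,\d\Lap^{-1}\dive w ,
$$
and it is bounded on every $H^k$ by Proposition \ref{prop_Hs}. Equation \eqref{dal} is $\partial_tu=N(u)$, with $N(u)=-\mathsf QD_uu$. We apply Lemma \ref{lem_abs} with $N_\eta(u)=-\mathsf QF$, where $F=JD_uJu$ and $J=J_\eta$.

Condition (c) is clear. Since $D_u$ is skew-symmetric, we have $\langle N(u),u\rangle=0$, which gives the conservation of energy. For the same reason,
$$
\langle N(u)-N(u'),u-u'\rangle=-\langle D_{u-u'}u',u-u'\rangle ,
$$
which gives (a).

To prove (b), set $p=\Lap^{-1}\dive F$. Then
$$
-(N_\eta(u),u)_k=(D_uJu,Ju)_k+(G\,\d p,u)_k .
$$
By Lemma \ref{lem_tr}, the first term is bounded by $C\|u\|_s\|u\|_k^2$. Since $u$ is orthogonal to horizontal gradients, the second one equals
$$
\big\langle(\Lambda^{2k}G\,\d-G\,\d\Lambda^{2k})p,\,u\big\rangle .
$$
The operator in parentheses has order $2k$, so this term is bounded by $C\|p\|_k\|u\|_k$. It remains to prove that
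\begin{equation}\label{press}
\|p\|_k\leq C\|u\|_s\|u\|_k .
\end{equation}

We argue by duality. Let $\phi$ be smooth, and let $f=\Lap^{-1}\phi$. Because $u$ is horizontal and divergence-free,
\begin{equation}\label{dual}
\langle p,\phi\rangle=-\langle F,G\,\d f\rangle=\sum_i\big\langle g(u,X_i)\,Ju,\ D_{X_i}J\,G\,\d f\big\rangle .
\end{equation}
By Moser's inequality, $\|g(u,X_i)Ju\|_k\leq C\|u\|_s\|u\|_k$. The commutator
$$
[D_{X_i},J]=-\int_0^\eta e^{-(\eta-t)\Lambda^2}[D_{X_i},\Lambda^2]\,e^{-t\Lambda^2}\,\d t
$$
is bounded on $H^{-k}$ uniformly in $\eta$. Indeed, $[D_{X_i},\Lambda^2]$ has order two, so the integrand has norm at most $C(\eta-t)^{-1/2}t^{-1/2}$. Hence
$$
\|D_{X_i}J\,G\,\d f\|_{-k}\leq C\sum_j\|X_iX_jf\|_{-k}+C\|Xf\|_{-k}.
$$

We now apply to $f'=\Lambda^{-k}f$ the maximal estimate of Rothschild and Stein \cite{RS},
$$
\|X_iX_jf'\|_0\leq C(\|\Lap f'\|_0+\|f'\|_0).
$$
The commutators of $\Lambda^{-k}$ with $X_iX_j$ and with $\Lap$ have the form $\sum_lA_lX_l+A_0$, with operators $A_l$ of order $-k$. Therefore
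$$
\|X_iX_jf\|_{-k}+\|Xf\|_{-k}\leq C\big(\|\phi\|_{-k}+\|Xf\|_{-k}+\|f\|_{-k}\big)\leq C\|\phi\|_{-k},
$$
by Proposition \ref{prop_Hs}. Together with \eqref{dual}, this proves \eqref{press}.
\end{proof}

\section{Conclusion}

On a closed manifold, the bracket-generating condition is enough for the velocity of a constrained fluid to be controlled by its vorticity and its energy as in the elliptic case. Local well-posedness, the Beale-Kato-Majda criterion and global existence on surfaces follow. The smoothness in time of the $H^s$ geodesics, on the contrary, characterizes Riemannian structures.

Several questions remain. We have only constructed normal geodesics, and we do not claim that every minimizing horizontal curve solves \eqref{euler}. The abnormal and elusive curves of \cite{AT} remain to be studied for the kinetic energy. Boundaries are not treated here, and characteristic boundary points should raise new difficulties. Finally, singularities have recently been announced for the Euler equations on the flat three-dimensional torus \cite{ABC}. It would be interesting to know whether they also occur on a contact manifold, for instance for the system \eqref{heis}.

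\appendix
\section{Proof of Lemma \ref{lem_abs}}\label{app}

We use the approximation method of Bona and Smith \cite{BS}, in its dyadic form (see \cite{ABITZ}).

\paragraph{Step 1: Smooth data.}
Let $y_0\in V^s$ be smooth, with $\|y_0\|_s\leq R$. The ordinary differential equation $\dot y=N_\eta(y)$ has a local solution $y_\eta$ in $V^s$, which is $\mathcal C^1$ with values in every $V^k$. By (b) with $k=s$, it exists and satisfies $\|y_\eta\|_s\leq2R$ on $[-T,T]$, where $T=c/R$. By (b) again,
\begin{equation}\label{high}
\sup_{|t|\leq T}\|y_\eta(t)\|_k\leq C_k\|y_0\|_k,\qquad k\geq s .
\end{equation}
By (c), $\dot y_\eta$ is bounded in $L^2$ for small $\eta$. By Ascoli's theorem and interpolation, a subsequence converges in $\mathcal C([-T,T];V^k)$ for every $k$. By (c), the limit solves $\dot y=N(y)$. It is smooth and satisfies \eqref{high}.

\paragraph{Step 2: Uniqueness.}
By (a) and Gronwall's lemma, two solutions which are bounded in $V^s$ on a compact interval satisfy on that interval
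\begin{equation}\label{low}
\|y(t)-z(t)\|_0\leq C\|y(0)-z(0)\|_0 .
\end{equation}

\paragraph{Step 3: Data of finite regularity.}
Let $y_0\in V^k$, with $k\geq s$ and $\|y_0\|_s\leq R$. For $l\in\N$, let $\Theta_l$ be the spectral projector of $\Lambda$ on $(2^{l-1},2^l]$. Set
$$
y_0^j=\mathsf Q\sum_{l\leq j}\Theta_ly_0,\qquad c_j=\sum_l2^{-|j-l|}\|\Theta_ly_0\|_k .
$$
The map $y_0\mapsto(c_j)$ is Lipschitz from $V^k$ to $\ell^2$. The data $y_0^j$ are smooth, they converge to $y_0$ in $V^k$, and $\|y_0^j\|_s\leq CR$. Step 1 gives solutions $y^j$ on a common interval $[-T,T]$, where $T$ depends only on $R$. By \eqref{low} and \eqref{high}, the differences $z^j=y^{j+1}-y^j$ satisfy
$$
\|z^j\|_0\leq C2^{-jk}c_j,\qquad\|z^j\|_{k+1}\leq C2^jc_j,
$$
and hence $\|\Theta_lz^j\|_k\leq C2^{-|j-l|}c_j$. By Young's inequality, the sequence $y^j$ converges in $\mathcal C([-T,T];V^k)$ to a limit $y$, with
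\begin{equation}\label{tail}
\sup_{|t|\leq T}\|y-y^n\|_k^2\leq C\sum_{j\geq n}c_j^2 .
\end{equation}
Since $N$ is continuous from $V^k$ to $V^{k-1}$, the limit is a solution, and it is $\mathcal C^1$ with values in $V^{k-1}$.

\paragraph{Step 4: Continuity and maximal solutions.}
Take $k=s$. For fixed $n$, the map $y_0\mapsto y^n$ is continuous from the ball of radius $R$ of $V^s$ to $\mathcal C([-T,T];V^s)$, by interpolation between \eqref{low} and the $H^{s+1}$ bound in \eqref{high}. The right-hand side of \eqref{tail} tends to $0$ uniformly on compact sets of data. So $y_0\mapsto y$ is continuous.

The time $T$ depends only on a bound for the $H^s$ norm of the datum. Hence this norm tends to infinity at any finite end-point of the maximal interval $I$. Continuous dependence and persistence of regularity extend to any compact subinterval of $I$ in finitely many steps. This proves the lemma.

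\begin{thebibliography}{99}

\bibitem{AK} A.~G.~Abanov, B.~Khesin, \emph{Infinite-dimensional nonholonomic and vakonomic systems}, arXiv:2511.00629.

\bibitem{ABITZ} T.~Alazard, N.~Burq, M.~Ifrim, D.~Tataru, C.~Zuily, \emph{Nonlinear interpolation and the flow map for quasilinear equations}, preprint (2024).

\bibitem{ABC} L.~Alp\"oge, T.~Buckmaster, M.~P.~Coiculescu, \emph{Finite-time singularity formation for the three-dimensional Euler equations}, arXiv:2611.26772.

\bibitem{Ar} S.~Arguill\`ere, \emph{Sub-Riemannian geometry and geodesics in Banach manifolds}, arXiv:1601.00827.

\bibitem{AT} S.~Arguill\`ere, E.~Tr\'elat, \emph{Sub-Riemannian structures on groups of diffeomorphisms}, J. Inst. Math. Jussieu \textbf{16} (2017), 745--785; arXiv:1409.8378.

\bibitem{A} V.~Arnol'd, \emph{Sur la g\'eom\'etrie diff\'erentielle des groupes de Lie de dimension infinie et ses applications \`a l'hydrodynamique des fluides parfaits}, Ann. Inst. Fourier \textbf{16} (1966), 319--361.

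\bibitem{BKM} J.~T.~Beale, T.~Kato, A.~Majda, \emph{Remarks on the breakdown of smooth solutions for the 3-D Euler equations}, Comm. Math. Phys. \textbf{94} (1984), 61--66.

\bibitem{BS} J.~L.~Bona, R.~Smith, \emph{The initial-value problem for the Korteweg-de Vries equation}, Philos. Trans. Roy. Soc. London Ser. A \textbf{278} (1975), 555--601.

\bibitem{Br} Y.~Brenier, \emph{The least action principle and the related concept of generalized flows for incompressible perfect fluids}, J. Amer. Math. Soc. \textbf{2} (1989), 225--255.

\bibitem{BV} M.~Bruveris, F.-X.~Vialard, \emph{On completeness of groups of diffeomorphisms}, J. Eur. Math. Soc. \textbf{19} (2017), 1507--1544.

\bibitem{CW} R.~R.~Coifman, G.~Weiss, \emph{Analyse harmonique non-commutative sur certains espaces homog\`enes}, Lecture Notes in Math. 242, Springer, 1971.

\bibitem{EM} D.~G.~Ebin, J.~Marsden, \emph{Groups of diffeomorphisms and the motion of an incompressible fluid}, Ann. of Math. \textbf{92} (1970), 102--163.

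\bibitem{GMV} E.~Grong, I.~Markina, A.~Vasil'ev, \emph{Sub-Riemannian geometry on infinite-dimensional manifolds}, J. Geom. Anal. \textbf{25} (2015), 2474--2515.

\bibitem{H} L.~H\"ormander, \emph{Hypoelliptic second order differential equations}, Acta Math. \textbf{119} (1967), 147--171.

\bibitem{JSC} D.~Jerison, A.~S\'anchez-Calle, \emph{Estimates for the heat kernel for a sum of squares of vector fields}, Indiana Univ. Math. J. \textbf{35} (1986), 835--854.

\bibitem{KL} B.~Khesin, P.~Lee, \emph{A nonholonomic Moser theorem and optimal transport}, J. Symplectic Geom. \textbf{7} (2009), 381--414.

\bibitem{KN} J.~J.~Kohn, L.~Nirenberg, \emph{Non-coercive boundary value problems}, Comm. Pure Appl. Math. \textbf{18} (1965), 443--492.

\bibitem{NSW} A.~Nagel, E.~M.~Stein, S.~Wainger, \emph{Balls and metrics defined by vector fields I: Basic properties}, Acta Math. \textbf{155} (1985), 103--147.

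\bibitem{RS} L.~P.~Rothschild, E.~M.~Stein, \emph{Hypoelliptic differential operators and nilpotent groups}, Acta Math. \textbf{137} (1976), 247--320.

\bibitem{RC} R.~Roy-Chowdhury, M.~S.~Nabizadeh, O.~Gross, A.~Gruber, A.~Chern, \emph{Vakonomic fluids}, arXiv:2607.18312.

\bibitem{Su} H.~J.~Sussmann, \emph{Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc. \textbf{180} (1973), 171--188.

\bibitem{Tao} T.~Tao, \emph{Finite time blowup for Lagrangian modifications of the three-dimensional Euler equation}, Ann. PDE \textbf{2} (2016), Art. 9.

\bibitem{Tay} M.~E.~Taylor, \emph{Partial differential equations III. Nonlinear equations}, second edition, Springer, 2011.

\bibitem{TS} A.~Tendani-Soler, \emph{Sub-Riemannian Navier-Stokes system on the Heisenberg group: Weak solutions, well-posedness and smoothing effects}, arXiv:2407.11131.

\bibitem{W} W.~Wolibner, \emph{Un th\'eor\`eme sur l'existence du mouvement plan d'un fluide parfait, homog\`ene, incompressible, pendant un temps infiniment long}, Math. Z. \textbf{37} (1933), 698--726.

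\bibitem{Y} V.~I.~Yudovich, \emph{Non-stationary flows of an ideal incompressible fluid}, Zh. Vychisl. Mat. i Mat. Fiz. \textbf{3} (1963), 1032--1066.

\end{thebibliography}

\end{document}
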